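# Minimax Variable Selection using One Child of a Decision Stump

Claude

*Autonomous unpublished manuscript*

## Abstract

The DSTUMP method scores a feature by the variance of the response in one child of a split. Its guarantee of $s^2\log p$ samples is suboptimal for linear models, and later work removed the loss by averaging over both children. We show that, in the presence of high-order interactions, a one-child score is minimax optimal among all procedures. More generally, we determine up to constants the sample complexity of exact variable selection in sparse tensor-product models, for every univariate basis and every fixed interaction order. For multilinear models with $\log p\le s$, it is $s\log p$, $s^{3/2}\sqrt{\log p}$ and $s^2\sqrt{\log p}$ at orders one, two and three, and $s^2\log p$ at every higher order. When the order is unrestricted, there is a dichotomy: either a stump succeeds with polynomially many samples, or every method needs exponentially many.

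## 1 Introduction

Impurity reductions in decision trees are widely used to rank variables, and the simplest such ranking uses only the root. Kazemitabar, Amini, Bloniarz and Talwalkar [11] analyzed a method of this kind, DSTUMP, which splits each feature at its median and records the variance of the response in the left child. Consider a linear model with $s$ active features among $p$, each explaining a share of order $1/s$ of the variance. They proved that DSTUMP recovers the support from $s^2\log p$ samples, against the optimal $s\log p$. Banihashem, Hajiaghayi and Springer [2] traced the gap to the use of a single child and closed it by using both.

Averaging the two children cancels every change in the *spread* of the response across the split. In a linear model such changes are mostly noise. In a model with interactions they can be the only marginal trace of an active feature. This suggests a question: is there a natural selection problem for which the one-child score, and the rate $s^2\log p$, are the best possible?

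We show that there is. Our method, PSTUMP, scores a feature by its purest child. It recovers the support of a multilinear function, with interactions of any order, from $s^2\log p$ samples. Once four-way interactions are allowed and $\log p\le s$, no procedure improves on this rate, even one that examines all features jointly with unlimited computation.

This is a special case of a general result. To each finite-dimensional space $V$ of univariate functions we attach an exponent $\kappa$, which measures how closely a curve with coordinates in $V$ can follow a sphere. For models built from $V$ with interactions of order $q$, the minimax sample complexity in the regime above is of order
$$\min\Big\{s^{2\kappa}\log p,\ \ s^{(q+1)/2}\sqrt{\log p}+s\log p\Big\}.$$
PSTUMP attains the first term without knowing $V$ or $q$. Polynomials and continuous splines of degree $r$ have $\kappa=r$, while trigonometric and step-function bases have $\kappa=\infty$.

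## 2 Related Work

The guarantees for stumps in [11, 12, 2] require each active feature to have a main effect. We impose no such condition. Splitting rules that seek one pure child were proposed by Buja and Lee [3] as an aid to interpretation.

The idea that interactions show up in conditional second moments is not ours. It appears in genetics [15], in sliced inverse regression [10], and in the algorithm of Andoni et al. [1] for learning sparse polynomials. The closest result is that of Fan, Kong, Li and Lv [8], who screen on the covariance of $x_k^2$ and $y^2$ in models with pairwise product terms. For bounded data, their bounds give the rate of our Theorem 2 with $\kappa=1$. These papers give sufficient conditions. To our knowledge, it was not known that such screening can be optimal among all procedures, or what the minimax selection rate is. The minimax results of [18] for interaction models concern estimation.

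Comminges and Dalalyan [5] study nonparametric selection under the same signal condition as ours. Working with the trigonometric basis, mainly in the white noise model, they show that the sample size must be exponential in $s$. Our Theorem 4 identifies exactly which finite bases force this behavior under random design. We borrow from [5] the idea of testing blocks of coefficients. Priors spread over many coefficients are standard in minimax testing [9]. The new element in our lower bound is that the hidden feature *rotates* an unknown function of the other features while almost preserving its norm.

The exponent $\kappa$ is related to Hölder error bounds for linear matrix inequalities [17]. For polynomials, the extremal curves come from Butterworth's filter [4] and are familiar from the approximation of circular arcs [14].

## 3 Selection consistency

We observe $n$ independent copies of $(x,y)$, where $y=f(x)+w$, the vector $x$ is uniform on $[0,1]^p$, and $w\sim N(0,1)$ is independent of $x$. Our upper bounds use Gaussianity only through $\mathbb Ew=0$ and $\mathbb Ew^4\le3$. The function $f$ depends on an unknown set $S$ of known size $s$, and $p\ge\max(2s,16)$. Throughout, $U$ is uniform on $[0,1]$, $\|\cdot\|$ is a Hilbert space norm, and $\|\cdot\|_r$ is the $L^r$ norm.

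**The PSTUMP algorithm.** For $A\subset[n]$, let $\mathrm{imp}(y_A)=|A|^{-1}\sum_{i\in A}(y_i-\bar y_A)^2$. A *child* of feature $k$ is an initial or final segment of the sample sorted by $x_k$. The score of the feature is
$$\widehat\Delta_k=\max_{A\text{ a child of }k}\ \Big(\frac{|A|}{n}\Big)^2\big[\mathrm{imp}(y)-\mathrm{imp}(y_A)\big],\tag{1}$$
where the empty child contributes zero.

> **Algorithm 1: PSTUMP**
> **input** the sample and $s$
> **for** $k=1,\dots,p$: sort by $x_k$ and compute (1) from running sums
> **output** the $s$ features with the largest scores

The running time is $O(np\log n)$. Restricting (1) to the left half gives the ranking of DSTUMP. Other split points are needed because the median is blind to $(x_1-\frac12)(x_2-\frac12)$.

**The model.** Let $V\subset L^8[0,1]$ have an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_\nu$, with $\nu\ge1$. For $\alpha\in\{0,\dots,\nu\}^p$, put $\phi_\alpha(x)=\prod_j\phi_{\alpha_j}(x_j)$ and call $|\mathrm{supp}\,\alpha|$ its *order*. The *influence* of feature $k$ on $f=\sum_\alpha\theta_\alpha\phi_\alpha$ is
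$$\mathrm{Inf}_k(f)=\mathbb E\,\mathrm{var}(f\mid x_{-k})=\sum_{\alpha:\,\alpha_k\ne0}\theta_\alpha^2 .$$

**Model 1** (Sparse tensor-product model). *The function $f$ is a linear combination of the $\phi_\alpha$ of order at most $q$ with $\mathrm{supp}\,\alpha\subset S$. It satisfies $\|f\|_4\le1$ and $\mathrm{Inf}_k(f)\ge\varepsilon$ for every $k\in S$, where $\varepsilon\in(0,1)$.*

There is no restriction on the number of terms or their signs. The parameter $\varepsilon$ plays the role of $|\beta_S|^2_{\min}$ in [11]. Features that are i.i.d. with another continuous law are covered by composing $V$ with the quantile function.

Let $n^*$ be the least $n$ for which some estimator satisfies $\mathbb P(\widehat S\ne S)\le1/4$ for all $S$ and $f$ in Model 1.

### 3.1 Multilinear Setting

**Theorem 1.** *Let $V=\mathrm{span}\{1,t\}$, $s\ge5$, $\log p\le s$ and $\varepsilon=c/s$, for a small enough absolute constant $c$. Up to absolute constants, $n^*$ is as follows, and PSTUMP attains the last entry.*

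| $q=1$ | $q=2$ | $q=3$ | $4\le q\le s$ |
|---|---|---|---|
| $s\log p$ | $s^{3/2}\sqrt{\log p}$ | $s^2\sqrt{\log p}$ | $s^2\log p$ |

Thus the model with all $2^s$ monomials is no harder than the model with four-way interactions.

### 3.2 General Tensor-Product Setting

A *$V$-curve* is a map $\gamma(t)=\sum_{a=0}^\nu c_a\phi_a(t)$ with coefficients in a real Hilbert space. Write $\mathrm{var}(\gamma)=\sum_{a\ge1}\|c_a\|^2$. For $\eta\in(0,1]$, define
$$\omega(\eta)=\inf\Big\{\mathrm{sd}\big(\|\gamma(U)\|^2\big):\ \mathbb E\|\gamma(U)\|^2\le1,\ \mathrm{var}(\gamma)\ge\eta\Big\},\tag{2}$$
where sd denotes standard deviation.

**Lemma 1.** *The infimum in (2) is attained by a curve in Euclidean space that meets both constraints with equality, and $\omega(\eta)\le\eta\,\mathrm{sd}(\phi_1(U)^2)$. Exactly one of the following holds.*

*(i) There is a rational $\kappa\ge1$ with $\omega(\eta)\asymp\eta^\kappa$ on $(0,1]$.*

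*(ii) Some nonconstant $V$-curve has $\|\gamma\|=1$ almost everywhere, and $\omega$ vanishes near zero. In this case we set $\kappa=\infty$ and $\varepsilon^{-2\kappa}=\infty$.*

Unless stated otherwise, the constants $c,C$ depend only on $V$ and may change between occurrences.

**Theorem 2.** *Assume Model 1 with $\kappa<\infty$ and any $q$. If $n\ge C\varepsilon^{-2\kappa}\log p$, then PSTUMP recovers $S$ with probability at least $1-C/(4n\varepsilon^{2\kappa})$, with the same $C$. This probability is at least $1-1/(4\log p)$.*

**Theorem 3.** *Fix $V$ and $q$. For $s>q$ and $\varepsilon\le c/s$,*
$$n^*\asymp\min\Big\{\frac{\log p}{\varepsilon^{2\kappa}},\ \ \frac{\sqrt{s^{q-1}\log p}+\log p}{\varepsilon}\Big\},\tag{3}$$
*where $c$ and the implied constants depend only on $V$ and $q$.*

In particular, when $\varepsilon\asymp1/s$, PSTUMP is minimax rate optimal as soon as $\log p\le s^{q+1-4\kappa}$.

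**Theorem 4.** *Let $q=s\ge4$ and $\varepsilon\le c/s$.*

*(i) If $\kappa<\infty$, then*
$$c\min\{\varepsilon^{-2\kappa}\log p,\ e^{\sqrt s/2}\}\le n^*\le C\varepsilon^{-2\kappa}\log p .$$

*(ii) If $\kappa=\infty$, then*
$$c\,e^{cs}\varepsilon^{-1}\sqrt{\log p}\le n^*\le C^s\varepsilon^{-1}\log p .$$

Theorem 1 follows from Theorems 2 and 3, since $\kappa=1$ for $\mathrm{span}\{1,t\}$ (Section 4) and $n^*$ is nondecreasing in $q$. We now prove Theorems 2–4. The lemmas are proved in the appendix.

### 3.3 Proof of Theorem 2

The scores are invariant under shifts of $y$. We may therefore center $y$, after which $\|y\|_4\le4$.

For $I=[0,t]$ or $(t,1]$ and $\ell\in\{0,1,2\}$, let $\mu_{k\ell}(I)=\mathbb E[y^\ell1\{x_k\in I\}]$, and put
$$\Delta_k(I)=\mu_{k0}(I)^2\,\mathrm{var}(y)-\mu_{k0}(I)\mu_{k2}(I)+\mu_{k1}(I)^2,\qquad\Delta_k=\sup_I\Delta_k(I).$$
Replacing all moments by their empirical versions gives $\widehat\Delta_k$.

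**The population gap.** Define
$$v(t)=\mathbb E[y^2\mid x_k=t]-\mathbb Ey^2,\qquad H(t)=\int_0^tv,\qquad M(t)=\mu_{k1}([0,t]).$$
Then
$$\Delta_k([0,t])=M(t)^2-tH(t),\qquad\Delta_k((t,1])=M(t)^2+(1-t)H(t).\tag{4}$$
The usual two-child reduction is $\Delta_k([0,t])/t+\Delta_k((t,1])/(1-t)$, in which $H$ cancels. Taking the better child instead gives
$$\Delta_k\ge\sup_t\ t(1-t)|H(t)| .$$
As a function of $v$, the right side is a norm on the finite-dimensional span of the products $\phi_a\phi_b$. Hence $\Delta_k\ge c\|v\|_2$.

Let $\gamma(t)\in L^2(x_{-k})$ be the restriction of $f-\mathbb Ef$ to $x_k=t$. This is a $V$-curve with
$$\mathbb E\|\gamma(U)\|^2\le1,\qquad\mathrm{var}(\gamma)=\mathrm{Inf}_k(f),\qquad v(t)=\|\gamma(t)\|^2-\mathbb E\|\gamma(U)\|^2 .$$
So $\Delta_k\ge c\,\omega(\varepsilon)\ge c\varepsilon^\kappa$ for $k\in S$. For $k\notin S$ we have $M=H=0$, and so $\Delta_k=0$.

**Concentration of the scores.** Let $\mathcal E=\max_{k,\ell}\sup_I|\widehat\mu_{k\ell}(I)-\mu_{k\ell}(I)|$. The quantity $\Delta_k(I)$ is a fixed polynomial in bounded moments. Therefore $\max_k|\widehat\Delta_k-\Delta_k|\le C\mathcal E$ whenever $\mathcal E\le1$, and PSTUMP succeeds if $\mathcal E\le c\varepsilon^\kappa$.

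Let $\sigma_i$ be independent random signs. Given the data, the inequalities of Lévy and Hoeffding give, for each $k$ and $\ell$,
$$\mathbb P\Big(\max_{A\text{ a child of }k}\Big|\sum_{i\in A}\sigma_iy_i^\ell\Big|>u\Big(\sum_iy_i^{2\ell}\Big)^{1/2}\Big)\le8e^{-u^2/2}.$$
Symmetrization and a union bound then yield $\mathbb E\mathcal E\le C\sqrt{\log p/n}$.

Replacing observation $i$ by a copy with response $y_i'$ changes $\mathcal E$ by at most $(2+y_i^2+y_i'^2)/n$. The Efron–Stein inequality gives $\mathrm{var}(\mathcal E)\le C/n$, and Chebyshev's inequality completes the proof. ∎

### 3.4 Proof of Theorems 3 and 4

We use a standard hypercontractive estimate.

**Lemma 2.** *If $g$ is a combination of the $\phi_\alpha$ of order at most $q$, then $\|g\|_8\le C^q\|g\|_2$.*

**Hiding one feature.** For the lower bounds we reveal the active features $z=(x_1,\dots,x_{s-1})$ and hide the last one. A random function of $z$ with many coefficients looks like noise on the sample. If the hidden feature rotates this function along a nearly spherical curve, even the level of that noise barely changes. The next lemma makes this precise.

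**Lemma 3.** *Let $\Psi(z)$ be a Euclidean vector whose coordinates are combinations of basis functions of order at most $q-1$. Put $K(z,z')=\langle\Psi(z),\Psi(z')\rangle$ and suppose that, for independent $z,z'$,*
$$\mathbb EK(z,z)=1,\qquad\mathbb EK(z,z)^2\le K_*,\qquad\mathbb EK(z,z')^2\le\rho .$$
*Suppose also that some $f_0(z)$ of order at most $q$ shares no basis function with $\Psi$, and has $\|f_0\|_4\le1/2$ and $\mathrm{Inf}_j(f_0)\ge\varepsilon$ for all $j<s$. Then there is $c=c(V,K_*)>0$ such that, for $\varepsilon\le c$,*
$$n^*\ge c\min\Big\{\frac{\log p}{\varepsilon^{2\kappa}},\ \frac{\sqrt{\rho^{-1}\log p}+\log p}{\varepsilon}\Big\}.$$

For Theorem 3, take
$$\Psi(z)=\binom{s-1}{q-1}^{-1/2}\Big(\prod_{j\in J}\phi_1(z_j)\Big)_{J\subset[s-1],\,|J|=q-1},\qquad f_0=\sqrt\varepsilon\sum_{j=1}^{s-q}\phi_1(z_j)\cdots\phi_1(z_{j+q-1}).$$
Orthonormality gives $\rho^{-1}=\binom{s-1}{q-1}\asymp s^{q-1}$, and Jensen's inequality gives $K_*=(\mathbb E\phi_1^4)^{q-1}$. The terms of $f_0$ have order $q$, so they do not occur in $\Psi$, and every $j<s$ appears in one of them. By Lemma 2, $\|f_0\|_4\le C^q\sqrt{s\varepsilon}\le1/2$. This proves the lower bound in (3).

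For Theorem 4, let $\zeta$ be a $V$-curve with $\mathbb E\|\zeta\|^2=1$, and take
$$\Psi(z)=\phi_1(z_1)\phi_1(z_2)\ \zeta(z_3)\otimes\cdots\otimes\zeta(z_{s-1}),\qquad f_0=\sqrt\varepsilon\sum_{j<s}\phi_1(z_j).$$
Here $\Psi$ has no term of order one, and $\|f_0\|_4\le C\sqrt{s\varepsilon}\le1/2$. With $U'$ an independent copy of $U$, we may take
$$K_*=(\mathbb E\phi_1^4)^2(\mathbb E\|\zeta\|^4)^{s-3},\qquad\rho=\big(\mathbb E\langle\zeta(U),\zeta(U')\rangle^2\big)^{s-3}.$$

In case (i), let $\zeta=(\sqrt{1-\lambda},\sqrt\lambda\,\phi_1)$ with $\lambda=s^{-1/2}\le1/2$. Then $\mathbb E\|\zeta\|^4=1+\mathrm{var}(\phi_1^2)/s$, so $K_*\le C$. Also $\mathbb E\langle\zeta(U),\zeta(U')\rangle^2=(1-\lambda)^2+\lambda^2\le1-\lambda$, so $\rho\le Ce^{-\sqrt s}$.

In case (ii), let $\zeta=(1,\gamma)/\sqrt2$, where $\gamma$ is nonconstant with $\|\gamma\|=1$. Then $K_*\le C$. The product $\langle\zeta(U),\zeta(U')\rangle$ lies in $[0,1]$ and is not almost surely one, so $\rho\le Ce^{-cs}$. Both lower bounds now follow from Lemma 3.

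**A matching estimator.** Theorem 2 supplies the first term of (3) and the upper bound in Theorem 4(i). For the remaining bounds we need a test with exponentially small error under a moment assumption.

**Lemma 4.** *Let $L\ge2$, $\tau\in(0,1]$ and $n\ge C(\sqrt{dL}+L)/\tau^2$, with $C$ absolute. There is a test, based on $n$ independent copies of $\xi\in\mathbb R^d$, with the following property. Suppose $\mathbb E\langle\xi-\mathbb E\xi,u\rangle^4\le1$ for all unit vectors $u$. Then, with probability at least $1-e^{-L}$, the test accepts if $\mathbb E\xi=0$ and rejects if $\|\mathbb E\xi\|\ge\tau$.*

Take disjoint $T,J\subset[p]$ with $|T|=s$ and $1\le m=|J|\le s$. Let $\mathcal A$ consist of those $\alpha$ of order at most $q$ whose support lies in $T\cup J$ and meets $J$. Then
$$d=|\mathcal A|\le\min\{m\nu(1+2s\nu)^{q-1},\ (\nu+1)^{2s}\}.$$

For a unit-norm combination $g$ of these basis functions, Lemma 2 gives
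$$\|yg\|_4\le\|f\|_8\|g\|_8+\|w\|_4\|g\|_4\le B/2,$$
where $B=C^q\ge1$. So $\xi=B^{-1}(y\phi_\alpha(x))_{\alpha\in\mathcal A}$ meets the moment condition of Lemma 4, and its mean is $\theta_{\mathcal A}/B$.

Run the test with $\tau^2=m\varepsilon/(qB^2)$ and $L=3m\log p$. Output any $T$ for which the test accepts for every $J$, or an arbitrary set if there is none.

If $T=S$, then $\theta_{\mathcal A}=0$ for every $J$. If $T\ne S$, the choice $J=S\setminus T$ gives
$$q\|\theta_{\mathcal A}\|^2\ge\sum_{k\in J}\mathrm{Inf}_k(f)\ge m\varepsilon .$$
For each $m$, there are at most $p^m$ tests of the first kind and $p^{2m}$ of the second. All of them are correct except with probability $\sum_{m\ge1}2p^{-m}<1/4$, and in that case the output is $S$.

The sample size required is $CqB^2\varepsilon^{-1}\max_m(\sqrt{(d/m)\log p}+\log p)$. The first bound on $d$ gives the second term of (3). The second gives the upper bound in Theorem 4(ii). ∎

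## 4 Examples

**Proposition 1.**

*(a) If the products $\phi_a\phi_b$, $0\le a\le b\le\nu$, are linearly independent, then $\kappa=1$.*

*(b) For polynomials of degree at most $r$, and for continuous splines of degree $r$ with fixed knots, $\kappa=r$.*

*(c) For $V=\mathrm{span}\{1,t^2,t^3,t^4,t^5\}$, $\kappa=5/2$.*

*(d) If $V$ contains $\cos\lambda t$ and $\sin\lambda t$ for some $\lambda\neq0$, or a nonconstant indicator, then $\kappa=\infty$.*

Part (a) covers $\mathrm{span}\{1,t,e^{2t}\}$, which generates the linear, exponential and interaction terms simulated in [11].

*Proof.* (a) Here $\mathrm{sd}(\|\gamma\|^2)$ is a norm on the Gram entries $\langle c_a,c_b\rangle$ with $(a,b)\ne(0,0)$. It therefore dominates $c\,\mathrm{var}(\gamma)$.

(b) Suppose $\mathbb E\|\gamma\|^2\le1$ and $\mathrm{sd}(\|\gamma\|^2)\le h^{2r}$, with $0<h\le1$. On a knot interval starting at $t_0$, write $\gamma=\sum_{j=0}^rb_j(t-t_0)^j$. By equivalence of norms, $\|b_0\|\le C$, and the nonconstant coefficients of $\|\gamma\|^2$ are at most $Ch^{2r}$ in absolute value. For $1\le j\le r$, the coefficient of degree $2j$ gives
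$$\|b_j\|^2\le Ch^{2r}+2\sum_{i=1}^{\min(j,r-j)}\|b_{j-i}\|\,\|b_{j+i}\| .$$
Put $a_j=\|b_j\|h^{-j}3^{-j(r-j)}$ and $a_*=\max_ja_j$. The inequality implies
$$a_j^2\le C+2a_*^2\sum_{i\ge1}9^{-i^2}\le C+a_*^2/4 .$$
Since $a_0\le C$, we get $a_*\le C$ and $\|b_j\|\le Ch^j$. By continuity at the knots, $\mathrm{var}(\gamma)\le Ch^2$. Hence $\kappa\le r$.

Conversely, let $P(u)=\prod_\ell(1-u/u_\ell)$, where $u_\ell$ ranges over the $r$ roots of $1+u^{2r}$ in the upper half-plane. For real $u$ we have $|P(u)|^2=1+u^{2r}$. Also $P'(0)=-\sum_\ell\bar u_\ell\ne0$. For small $h$, the plane curve $\gamma(t)=P(ht)/2$ has $\mathrm{var}(\gamma)\asymp h^2$ and $\mathrm{sd}(\|\gamma\|^2)\asymp h^{2r}$. Hence $\kappa\ge r$.

(c) Apply the bound in (b) with $r=5$ and $t_0=0$. Now $b_1=0$, so $\mathrm{var}(\gamma)\le Ch^4$ and $\kappa\le5/2$. For the converse, rescale $P(u)=(1-2u^4,\ 2u^2-u^4,\ 2u^3-\frac54u^5)$ in the same way, noting that $\|P(u)\|^2=1+\frac{25}{16}u^{10}$.

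(d) Take $\gamma=(\cos\lambda t,\sin\lambda t)$ or $\gamma=2\cdot1_A-1$. ∎

## 5 Discussion

The term $H$ in (4) is what separates a one-child score from the usual impurity reduction. Discarding it gives the optimal rate in linear models [2]. Keeping it gives the optimal rate when the interactions are of high order and $\kappa$ is finite. In that regime, no deeper tree or forest improves on the root by more than a constant factor in the worst case.

The results have three limitations. First, the estimator attaining the second term of (3) uses exhaustive search, and we do not know whether the rate $s^{3/2}\sqrt{\log p}$ for pairwise interactions is attainable in polynomial time. Second, our hard instances are bounded in $L^4$, and a bound on $\|f\|_\infty$ defines a smaller class whose rates may differ. Third, independence of the features is used throughout, so the correlated designs of [11] remain open.

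## Appendix: Proofs of the lemmas

### A.1 Proof of Lemma 1

Problem (2) involves only the Gram matrix $(\langle c_a,c_b\rangle)$. This matrix ranges over a nonempty compact semialgebraic set, and the squared objective is a quadratic form in it. So the infimum is attained in $\mathbb R^{\nu+1}$, and $\omega$ is semialgebraic by the Tarski–Seidenberg theorem.

Shrink a minimizer until $\mathrm{var}(\gamma)=\eta$, and then append a constant coordinate so that $\mathbb E\|\gamma\|^2=1$. Neither step increases the objective. The choice $\gamma=\sqrt\eta\,\phi_1$ gives the stated upper bound.

The function $\omega$ is nondecreasing, and by attainment it has a zero exactly when (ii) holds. Otherwise we use the fact that a positive semialgebraic function is asymptotic to $c\eta^\kappa$ as $\eta\downarrow0$, with $c>0$ and $\kappa$ rational (see [7]). Monotonicity extends the comparison to $(0,1]$, and the upper bound forces $\kappa\ge1$. ∎

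### A.2 Proof of Lemma 2

Rio [16] shows that $\|X+Y\|_8^2\le\|X\|_8^2+7\|Y\|_8^2$ whenever $\mathbb E[Y\mid X]=0$. Write $g=g_0+\sum_{a\ge1}\phi_a(x_p)g_a$, with each $g_a$ free of $x_p$. By independence and the Cauchy–Schwarz inequality,
$$\|g\|_8^2\le\|g_0\|_8^2+C\sum_{a\ge1}\|g_a\|_8^2 .$$
Iterating over the coordinates gives $\|g\|_8^2\le\sum_\alpha C^{|\mathrm{supp}\,\alpha|}\langle g,\phi_\alpha\rangle^2$. ∎

### A.3 Proof of Lemma 3

**The prior.** Choose $\beta\in(0,1]$ with $3\beta^4K_*(1+\omega(1)^2)\le1/160$, and put $\eta=300\varepsilon/\beta^2$. For small $\varepsilon$ we have $\eta\le1$ and $\omega(\eta)\le C\varepsilon^\kappa$, where the right side is zero if $\kappa=\infty$.

Let $\gamma$ be the minimizer from Lemma 1 at $\eta$. Draw $k$ uniformly from $\{s,\dots,p\}$, let $G$ be an independent matrix of i.i.d. standard normal entries, and set
$$f=f_0+g,\qquad g(x)=\beta\,\gamma(x_k)^TG\,\Psi(z).$$

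This $f$ has order at most $q$. Since $f_0$ and $g$ share no basis function, $\mathrm{Inf}_j(f)\ge\varepsilon$ for all $j<s$. Next,
$$\mathbb E_G\|g\|_4^4=3\beta^4\,\mathbb E\|\gamma\|^4\,\mathbb EK(z,z)^2\le1/160,$$
so $\|g\|_4\le1/2$ with probability at least $9/10$.

Finally, $Q=\mathrm{Inf}_k(f)$ is a positive semidefinite quadratic form in $G$ with mean $\beta^2\eta=300\varepsilon$. Diagonalizing gives $\mathbb Ee^{-Q/(2\varepsilon)}\le301^{-1/2}$, so $\mathbb P(Q<\varepsilon)\le\sqrt{e/301}<1/10$. Thus $f$ belongs to Model 1, with $S=[s-1]\cup\{k\}$, with probability at least $4/5$.

**The divergence.** Let $P_k$ be the law of the sample given $k$, with $G$ integrated out. Given the design, the responses are Gaussian with means $f_0(z_i)$ and covariance
$$\Sigma_k=I+\beta^2\big(K(z_i,z_{i'})\,\langle\gamma(x_{ik}),\gamma(x_{i'k})\rangle\big)_{i,i'} .$$
Define $P_0$ in the same way, with $\Sigma_0=I+\beta^2(K(z_i,z_{i'}))_{i,i'}$. Put $\Xi=\Sigma_k-\Sigma_0$. Both covariances dominate $I$. Bounding the Kullback–Leibler divergence by its symmetrization gives
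$$\mathrm{KL}(P_k\|P_0)\le\tfrac12\mathbb E\,\mathrm{tr}(\Sigma_0^{-1}\Xi\,\Sigma_k^{-1}\Xi)\le\tfrac12\mathbb E\|\Xi\|_F^2 .$$

Since $x_k$ is independent of $z$, each diagonal entry of $\Xi$ has second moment at most $K_*\omega(\eta)^2$. For the other entries, write
$$2\langle\gamma(t),\gamma(t')\rangle-2=(\|\gamma(t)\|^2-1)+(\|\gamma(t')\|^2-1)-\|\gamma(t)-\gamma(t')\|^2 .$$
We have $\omega(\eta)\le C\eta$ and $\|\gamma(t)-c_0\|^2\le\eta\sum_{a\ge1}\phi_a(t)^2$, so this expression has $L^2$ norm at most $C\eta$. Consequently
$$\mathrm{KL}(P_k\|P_0)\le C\,(n\varepsilon^{2\kappa}+n^2\rho\,\varepsilon^2).\tag{5}$$

**Fano's inequality.** There are $p-s+1\ge p/2\ge8$ hypotheses. Suppose every divergence is at most $\frac16\log(p/2)$. Then Fano's inequality shows that every estimator of $k$ errs with probability at least $1-\frac16-\frac13=\frac12$. However, an estimator with error at most $1/4$ throughout Model 1 would err with probability at most $\frac14+\frac15<\frac12$ under our prior. By (5),
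$$n^*\ge c\min(n_1,n_2),\qquad n_1=\varepsilon^{-2\kappa}\log p,\quad n_2=\varepsilon^{-1}\sqrt{\rho^{-1}\log p}.$$

For small $\varepsilon$, the functions $f_0+\sqrt\varepsilon\,\phi_1(x_k)$ also belong to Model 1. Their sample laws have divergence $n\varepsilon/2$ from that of $f_0$. The same argument gives $n^*\ge cn_3$, where $n_3=\varepsilon^{-1}\log p$. Since $n_3\le n_1$, we have $\max\{\min(n_1,n_2),n_3\}=\min\{n_1,\max(n_2,n_3)\}$, and the lemma follows. ∎

### A.4 Proof of Lemma 4

As in [6], one half of the sample proposes a direction and the other half examines it. To reach high confidence, we propose a list of directions.

**Normalization.** Sum the data in blocks of size $b=\lceil(64/\tau)^2\rceil$ and divide each sum by $2\sqrt b$. This gives $2N$ i.i.d. vectors $Z_i=\mu+e_i$ with centered $e_i$, where $N\ge C_0(\sqrt{dL}+L)$ and $C_0$ is as large as we wish. Either $\mu=0$ or $\|\mu\|\ge32$. Moreover $\mathbb E\langle e_i,u\rangle^4\le1$ for unit vectors $u$, and hence $\mathbb E\|e_i\|^4\le d^2$. Put
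$$\Lambda=N/L\ge C_0,\qquad R=4L/\log\Lambda\le N/2 .$$

**The test.** List the unit directions of all nonzero sums $\sum_{i\in I}Z_i$ with $I\subset[N]$ and $|I|\ge N-R$. There are at most $(eN/R)^R\le\Lambda^{2R}=e^{8L}$ of them.

For each listed $u$, estimate $\langle\mu,u\rangle$ from the other $N$ vectors by the median of means. For variance at most one and $1\le t\le cN$, this estimator errs by at most $C\sqrt{t/N}$ with probability at least $1-e^{-t}$ [13]. Take $t=10L$. Then, except with probability $e^{-2L}$, all the estimates are accurate to within $\delta=C_1\sqrt{L/N}$, where $C_1$ is absolute.

The test rejects if some estimate exceeds $\delta$. This settles the case $\mu=0$.

**The list contains a good direction.** Let $\|\mu\|\ge32$ and $u_0=\mu/\|\mu\|$. Starting from $W_0=0$, define for $i=1,\dots,N$
$$\Phi_{i-1}=\sqrt{Nd+\|W_{i-1}\|^2},\qquad Q_i=|\langle e_i,u_0\rangle|+\frac{|\langle e_i,W_{i-1}\rangle|}{\Phi_{i-1}}+\frac{\|e_i\|^2}{d}.$$
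If $Q_i\le\Lambda$, keep the index $i$ and set $W_i=W_{i-1}+e_i$. Otherwise discard it and set $W_i=W_{i-1}$. Let $I$ be the set of kept indices. Given the past, $\mathbb EQ_i^2\le9$. This has two consequences.

First, with $j=\lfloor R\rfloor+1$, the probability of discarding more than $R$ indices is at most
$$\binom Nj\Big(\frac9{\Lambda^2}\Big)^j\le\Big(\frac{9e\log\Lambda}{4\Lambda}\Big)^j\le\Lambda^{-R/2}=e^{-2L}.$$

Second, since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb P\Big(\sum_{i\in I}Q_i>8N\Big)\le e^{-8N/\Lambda}(1+6/\Lambda)^N\le e^{-2L}.$$

Suppose neither of these events occurs. Then $|\langle W_N,u_0\rangle|\le8N$. For $i\in I$, concavity of the square root gives $\Phi_i\le\Phi_{i-1}+Q_i(1+\frac12\sqrt{d/N})$. Summing, we get $\|W_N\|\le8N+5\sqrt{Nd}$.

The direction $u$ of $|I|\mu+W_N$ is on the list. Since $|I|\,\|\mu\|\ge16N$,
$$\langle\mu,u\rangle\ge\|\mu\|\,\frac{|I|\,\|\mu\|-8N}{|I|\,\|\mu\|+8N+5\sqrt{Nd}}\ge\frac{32}{3+\sqrt{d/N}}\ge8\min\{1,\sqrt{N/d}\}.$$
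For large $C_0$ this exceeds $2\delta$, so the test rejects whenever the estimates are accurate. The total failure probability is at most $3e^{-2L}\le e^{-L}$. ∎
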